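# A Sharp, Finite-Sample, Distribution-Free Bound on Mutual Information from Narrow Tubes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a memoryless channel with binary input and real output, the mutual information $I$ can be bounded from below by minimizing it over tubes of radius $\epsilon\asymp n^{-1/2}$ around the empirical class-conditional distribution functions. That radius is chosen so that the tubes contain the true distributions. We ask what happens when they are far too narrow to do so. For $n$ independent observations with equiprobable inputs, and tubes left open at their ends, we prove that the expected minimum exceeds $I$ by at most $\pi^2/(48n^2\epsilon^2)$ nats, for every channel, every $n$ and every $\epsilon$. The constant is sharp when $n^{-1}\ll\epsilon\ll n^{-1/2}$. The radius $n^{-3/4}$ then gives a distribution-free lower confidence bound. For a fixed confidence level and a fixed bound on the variation of the log-odds, its shortfall is of order at most $\sqrt{I/n}+n^{-3/4}$, and neither term can be improved. On weak channels of this class, wide tubes can lose $n^{-1/2}$, and every method that certifies a trained decoder can lose $n^{-2/3}$.

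## 1 Introduction

Many experiments record a real-valued response, such as a firing rate or a spike latency, to one of two stimuli. The experimenter would like to report how much information the response is guaranteed to carry, without modeling its distribution.

VanderKraats and Banerjee (2011) gave a direct solution. They draw a tube of radius $\epsilon$ around each empirical class-conditional distribution function and minimize the mutual information (MI) over the pairs of distributions in the tubes. The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality (Massart, 1990) supplies a radius of order $n^{-1/2}$ at which the true pair is probably feasible. The minimum is then a lower bound.

Feasibility of the true pair is more than a lower bound requires. The minimum is defined at every radius, and it moves from zero to the useless plug-in value $\log 2$ as the tubes close. How narrow can the tubes be before they invent information? We show that the invented amount obeys one explicit inequality,

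$$\mathbb E\,\widehat I_\epsilon\;\le\; I+\frac{\pi^2}{48\,n^2\epsilon^2},$$

with no assumption on the channel. The critical radius is therefore $1/n$, the order of a single step of the empirical distribution function.

### 1.1 Certifying Information from Finite Samples

Minimizing a functional over a confidence set goes back at least to Donoho (1988). Besides tubes, the main routes to a lower bound on MI are discretization (Paninski, 2003; Stefani et al., 2013) and variational bounds, which score a trained decoder (Barber & Agakov, 2003). McAllester and Stratos (2020) limit the size of any distribution-free bound. Our concern is its accuracy.

The minimizer in a tube is a taut string. Taut strings are well studied as curve estimators (Mammen & van de Geer, 1997; Davies & Kovac, 2001), including for binary responses (Dümbgen & Kovac, 2009). The closest result to ours is by Lifshits and Podchishchailov (2024). They prove that the taut string around a Wiener process, in a strip of width $w$, has long-run energy $\pi^2/(6w^2)$ per unit time. Under a diffusion approximation, this predicts our constant for a channel that carries no information. We borrow their decomposition of the energy into levels. What is new is an inequality with that constant, and no remainder, for every sample size and every channel. The reduction to constant posteriors adapts an idea from queueing theory (Rolski, 1986), by way of the rearrangement inequality of Lorentz (1953).

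Lower confidence bounds are related to tolerant testing, surveyed and developed by Kania et al. (2025). The exponent $3/4$ is the one suggested by Gaussian testing theory for spatially inhomogeneous signals (Lepski & Spokoiny, 1999; Ingster & Suslina, 2003), and our impossibility proofs use the standard constructions of that theory. We know of no earlier lower confidence bound on MI that attains this exponent.

Section 2 shows where wide tubes and decoders stop. Section 3 proves the inequality above and its sharpness. It also gives a version, with two small extra terms, for the original program and its balanced design. Section 4 builds the confidence bound and proves that its order is optimal.

## 2 A First Approach: Wide Tubes and Trained Decoders

Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d. copies of $(X,Y)$, where $X$ is a fair bit and $Y$ is real. Logarithms are natural. Write $\eta(y)=P(X=1\mid Y=y)$, and let $\theta^*=\log\frac{\eta}{1-\eta}$ be the log-odds. Then

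$$I=\mathbb E\,\phi(\eta(Y)),\qquad \phi(s)=\log2+s\log s+(1-s)\log(1-s).$$

The series $\phi(\frac{1+h}2)=\sum_{k\ge1}\frac{h^{2k}}{2k(2k-1)}$ shows that $h^2/2\le\phi(\frac{1+h}2)\le h^2$ for $|h|\le 1$.

The convex conjugate of $\phi$ is $A(\theta)=\log\frac{1+e^\theta}{2}$. Put $\ell(\theta,x)=\theta x-A(\theta)$. For $x\in\{0,1\}$, this function is 1-Lipschitz in $\theta$ and vanishes at $\theta=0$. A *decoder* is a function $g:\mathbb R\to\mathbb R$. Its score $D(g)=\mathbb E\,\ell(g(Y),X)$ is at most $I$, with equality at $g=\theta^*$.

The *variation* of a vector $\theta\in\mathbb R^n$ is

$$\|\theta\|=\sum_{i=0}^n|\theta_{i+1}-\theta_i|,\qquad\theta_0=\theta_{n+1}=0,$$

and $|\theta|$ is its Euclidean norm. The variation of a function is the supremum of the variations of its values along finite increasing sequences. Let $\mathcal C(V)$ be the class of channels whose log-odds has variation at most $V$. On this class $|\theta^*|\le V/2$, so

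$$\mathbb E\,\theta^*(Y)^2\le C_VI,\qquad \mathbb E\,\frac{(\eta(Y)-1/2)^2}{\eta(Y)(1-\eta(Y))}\le C_VI \tag{1}$$

for a constant $C_V$ depending only on $V$.

### 2.1 Wide Tubes

One family of examples will serve throughout. Fix $V>0$ and put $c_0=\min(1/8,V/12)$. Let $Y$ be uniform on $[0,1]$, and cut this interval into $M$ equal cells. Choose $\sigma\in\{-1,0,1\}^M$ with exactly $k$ nonzero entries, and let $h=c_0/k$. Set $2\eta-1=\sigma_jh$ on the left half of cell $j$ and $2\eta-1=-\sigma_jh$ on its right half.

We call these *bump channels*. The input is fair. Each active cell adds at most $8\operatorname{artanh}h\le12h$ to the variation, so the channel lies in $\mathcal C(V)$. Moreover,

$$\frac{c_0^2}{2kM}\le I\le\frac{c_0^2}{kM}. \tag{2}$$

VanderKraats and Banerjee (2011) use $n/2$ observations per class and, in their examples, $\epsilon^2=\log(200)/n$. Take $k=1$ and $M=\lceil1/\epsilon\rceil$. Both class-conditional distribution functions are within $\epsilon/16$ of the uniform one. By the DKW inequality, the uniform distribution lies in both tubes with probability above $0.96$. The bound is then zero, although $I\asymp n^{-1/2}$.

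### 2.2 Trained Decoders

A variational method trains a decoder $\hat g$ and certifies a lower bound on $D(\hat g)$, for example with held-out data. Even an exact evaluation of $D(\hat g)$ has the following limitation.

**Proposition 1.** *Fix $V>0$. For all large $n$ and every rule that produces a decoder $\hat g$ from $n$ observations, there is a channel in $\mathcal C(V)$ with $c_0^2n^{-2/3}/8\le I\le n^{-2/3}$ on which $P(D(\hat g)\le 3I/4)\ge3/4$.*

*Proof of Proposition 1.* Take $M=k=\lceil n^{1/3}\rceil$ and draw $\sigma$ uniformly from $\{\pm1\}^k$. The bounds on $I$ follow from Equation 2.

Cell $j$ contributes at most $I/k$ to $D(\hat g)$. Its contributions under the two possible signs add up to $-2\int\log\cosh(\hat g/2)\le0$, so at most one sign gives a positive contribution. Let $\hat\sigma_j$ be that sign, or $+1$ if there is none. Then $D(\hat g)>3I/4$ forces $\hat\sigma$ to agree with $\sigma$ in more than $3k/4$ places.

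If $\sigma$ were independent of the data, this would have probability at most $e^{-k/8}$, by Hoeffding's inequality. The MI between $\sigma$ and the data is at most $nI\le c_0^2k$. By Fano's argument, the actual probability is at most $(c_0^2k+\log2)/(k/8)$, which is below $1/4$ for large $k$. Some fixed $\sigma$ therefore satisfies the claim. □

## 3 A Sharp Bound on the Information in a Narrow Tube

Sort the outputs, breaking ties at random, and let $\xi_1,\dots,\xi_n$ be the corresponding inputs. Given the sorted outputs $Y_{(i)}$, the $\xi_i$ are independent Bernoulli variables with means $p_i=\eta(Y_{(i)})$. For $\epsilon>0$, put

$$w=n\epsilon,\qquad\beta=\frac{\pi^2}{48w^2}.$$

The *tube* around $x\in\mathbb R^n$ is

$$T(x)=\{s\in\mathbb R^n:\ s_i=x_i+z_i-z_{i-1}\text{ for some }z_0,\dots,z_n\in[-w/2,w/2]\}.$$

Equivalently, the sum of $s-x$ over every interval of indices lies in $[-w,w]$. With $\phi=+\infty$ outside $[0,1]$, define

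$$J(x)=\min_{s\in T(x)}\sum_i\phi(s_i),\qquad\widehat I_\epsilon=J(\xi)/n.$$

Here $s_i$ is the share of observation $i$ assigned to class 1. The cumulative count of either class may move by $w/2$, which is $\epsilon$ on the scale of a class of size $n/2$. The original program also collapses the tubes at both ends, so that $z_0=z_n=0$. We return to that version in Section 3.6.

### 3.1 A Formulation by Levels

For $B\subseteq\{1,\dots,n\}$, let $r(B)$ be the number of maximal runs of consecutive indices in $B$. For $a\in\mathbb R^n$, define

$$O(a)=\max_B\Big\{\sum_{i\in B}a_i-w\,r(B)\Big\}\ \ge0.$$

This is the upward truncated variation of the partial sums of $a$. A scalar subtracted from a vector is subtracted from each coordinate.

**Lemma 1.** *Let $\psi$ be finite and continuous on a closed interval and $+\infty$ outside it. Suppose that, on the interior, $\psi$ is $C^2$, $\psi''>0$, $\psi'$ maps onto $\mathbb R$, and $\psi(s_0)=\psi'(s_0)=0$. If every $x_i$ lies in the interval, then*

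$$\min_{s\in T(x)}\sum_i\psi(s_i)=\sup_{\theta\in\mathbb R^n}\Big\{\sum_i\big(\theta_ix_i-\psi^*(\theta_i)\big)-\frac w2\|\theta\|\Big\} \tag{3}$$

$$=\int_{\lambda>s_0}O(x-\lambda)\,\psi''(\lambda)\,d\lambda+\int_{\lambda<s_0}O(\lambda-x)\,\psi''(\lambda)\,d\lambda, \tag{4}$$

*where $\psi^*$ is the convex conjugate and $\lambda$ ranges over the interior of the interval.*

*Proof of Lemma 1.* Summation by parts gives $\min_z\sum_i\theta_i(z_i-z_{i-1})=-\frac w2\|\theta\|$. The vector $z$ ranges over a compact convex set, so the minimax theorem gives Equation 3.

For $s\in T(x)$, the sums of $x$ and $s$ over a run differ by at most $w$. Hence $O(x-\lambda)\le\sum_i(s_i-\lambda)_+$ and $O(\lambda-x)\le\sum_i(\lambda-s_i)_+$. Integrating against $\psi''$ shows that Equation 4 is at most the minimum.

Conversely, given $\theta$, write $\theta_i=\psi'(s_i)$. Then

$$\theta_ix_i-\psi^*(\theta_i)=\int_{s_0}^{s_i}(x_i-\lambda)\psi''(\lambda)\,d\lambda,\qquad\frac{\|\theta\|}{2}=\int r(B_\lambda)\psi''(\lambda)\,d\lambda,$$

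where $B_\lambda=\{i:s_i>\lambda\}$ for $\lambda>s_0$ and $B_\lambda=\{i:s_i<\lambda\}$ for $\lambda<s_0$. Using $B_\lambda$ in the definition of $O$ shows that the supremum is at most Equation 4. □

### 3.2 A Single Level

Consider a buffer of capacity $w$, initially empty, that receives the increments $a_i$. Its overflow, underflow and content are

$$u_i=(Q_{i-1}+a_i-w)_+,\qquad d_i=(-Q_{i-1}-a_i)_+,\qquad Q_i=Q_{i-1}+a_i-u_i+d_i,$$

with $Q_0=0$. We claim that

$$O(a)=\sum_iu_i. \tag{5}$$

To see this, let $F_i=O(a_1,\dots,a_i)$, and let $G_i$ be the same maximum with $r(B)$ replaced by $r(B\cup\{i+1\})$. Then $F_0=0$, $G_0=-w$, and

$$F_i=\max(F_{i-1},\,G_{i-1}+a_i),\qquad G_i=\max(F_{i-1}-w,\,G_{i-1}+a_i).$$

By induction, $Q_i=G_i-F_i+w$ and $F_i-F_{i-1}=u_i$, which proves the claim.

For every real $\gamma$, the buffer also satisfies

$$\Delta_i\triangleq e^{\gamma(Q_{i-1}+a_i)}-e^{\gamma Q_i}=e^{\gamma w}(e^{\gamma u_i}-1)+(e^{-\gamma d_i}-1)\ \ge\ \gamma(e^{\gamma w}u_i-d_i). \tag{6}$$

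**Lemma 2.** *Let $a_1,a_2,\dots$ be bounded i.i.d. variables with mean $\mu\ne0$. If $\mathbb Ee^{\gamma a_1}=1$ for some $\gamma\neq0$, then*

$$\limsup_{m\to\infty}\frac{\mathbb E\,O(a_1,\dots,a_m)}{m}\le\mu_++\frac{|\mu|}{e^{|\gamma|w}-1}.$$

*Proof of Lemma 2.* Let $U=\mathbb E\sum_{i\le m}u_i$. The sum $\sum_{i\le m}\mathbb E\Delta_i$ telescopes to $1-\mathbb Ee^{\gamma Q_m}$. Also, $\mathbb E\sum_{i\le m} d_i=U-m\mu+\mathbb EQ_m$. Since $Q_m\in[0,w]$, Equation 6 shows that $\gamma(e^{\gamma w}-1)U+\gamma m\mu$ is bounded above uniformly in $m$.

Thus $\limsup U/m\le-\mu/(e^{\gamma w}-1)$. Jensen's inequality gives $\gamma\mu<0$, so this is the stated bound. □

### 3.3 Constant Posteriors Are the Worst Case

The posteriors $p_i$ may oscillate arbitrarily. The next lemma shows that oscillation cannot increase the overflow.

**Lemma 3.** *Fix $\lambda$. For $p\in[0,1]^m$, let $P_m(p)=\mathbb E\,O(\xi-\lambda)$, where the $\xi_i$ are independent Bernoulli variables with means $p_i$. Then*

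$$P_n(p)\le\sum_{i=1}^n\limsup_{m\to\infty}\frac{P_m(p_i,\dots,p_i)}{m}.$$

*The same holds with $\lambda-\xi$ in place of $\xi-\lambda$.*

*Proof of Lemma 3.* The run count is half the size of an edge boundary, so $r(B\cup B')+r(B\cap B')\le r(B)+r(B')$. Taking the union and intersection of two maximizing sets shows that $O$ is supermodular:

$$O(a)+O(a')\le O(a\vee a')+O(a\wedge a').$$

Represent $\xi_i$ as the indicator that an independent uniform variable is below $p_i$. This map preserves coordinatewise maxima and minima, so $P_m$ is supermodular in both cases.

Extend $p$ periodically. Let $p^{(1)},\dots,p^{(n)}$ be its windows of length $m=kn$ starting at the $n$ different phases. Each window contains $k-1$ complete copies of $p$. Since $O$ is nonnegative and superadditive under concatenation, $P_m(p^{(j)})\ge(k-1)P_n(p)$.

Replacing two windows by their coordinatewise minimum and maximum does not decrease $\sum_jP_m(p^{(j)})$. Apply these replacements in the order of the comparisons of a bubble sort. This sorts every coordinate simultaneously. In each coordinate the windows take the values $p_1,\dots,p_n$ in some order, so the sorted windows are constant. Therefore

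$$n(k-1)P_n(p)\le\sum_{i=1}^nP_{kn}(p_i,\dots,p_i).$$

Divide by $kn$ and let $k\to\infty$. □

### 3.4 The General Bound

**Theorem 1.** *For every $n\ge1$, every $w>0$, and independent Bernoulli variables $\xi_i$ with arbitrary means $p_i$,*

$$\mathbb E\,J(\xi)\le\sum_{i=1}^n\phi(p_i)+n\beta. \tag{7}$$

*Consequently, every channel satisfies*

$$\mathbb E\,\widehat I_\epsilon\le I+\frac{\pi^2}{48\,n^2\epsilon^2}.$$

*Proof of Theorem 1.* Fix $p\in(0,1)$ and let $K(\gamma)=\log(1-p+pe^\gamma)$. The map $\gamma\mapsto\lambda=K(\gamma)/\gamma$, extended by the value $p$ at zero, is an increasing bijection from $\mathbb R$ to $(0,1)$. A Bernoulli variable $\zeta$ with mean $p$ satisfies $\mathbb Ee^{\gamma(\zeta-\lambda)}=1$. For $\lambda\ne p$, define

$$\rho(p,\lambda)=\frac{|\lambda-p|}{e^{|\gamma|w}-1}.$$

Put $\rho(0,\lambda)=\rho(1,\lambda)=0$; in these two cases the increments are deterministic. For all but finitely many $\lambda$, Lemmas 2 and 3 give

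$$\mathbb E\,O\big(\pm(\xi-\lambda)\big)\le\sum_i\Big[\big(\pm(p_i-\lambda)\big)_++\rho(p_i,\lambda)\Big].$$

Insert this in Equation 4, with $s_0=1/2$ and $\phi''(\lambda)=1/(\lambda(1-\lambda))$. The positive parts integrate to $\sum_i\phi(p_i)$. It remains to prove that $\int_0^1\rho(p,\lambda)\phi''(\lambda)\,d\lambda\le\beta$ for every $p\in(0,1)$.

Let $q=K'(\gamma)$. Then $\lambda$ lies between $p$ and $q$, and $d\lambda/d\gamma=(q-\lambda)/\gamma$. Hence

$$\int_0^1\rho(p,\lambda)\phi''(\lambda)\,d\lambda=\int_{\mathbb R}\frac{(\lambda-p)(q-\lambda)}{\lambda(1-\lambda)}\;\frac{d\gamma}{|\gamma|(e^{|\gamma|w}-1)}.$$

Write $o_s=s/(1-s)$, so that $o_q=e^\gamma o_p$. The first factor of the integrand equals

$$\frac{o_p+o_q-o_\lambda-o_po_q/o_\lambda}{1+o_po_q+o_p+o_q}\le\frac{(\sqrt{o_q}-\sqrt{o_p})^2}{(\sqrt{o_q}+\sqrt{o_p})^2}=\tanh^2\frac\gamma4\le\frac{\gamma^2}{16}.$$

The first inequality applies the arithmetic-geometric mean inequality once in the numerator and once in the denominator. The integral is thus at most

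$$\frac18\int_0^\infty\frac{\gamma\,d\gamma}{e^{\gamma w}-1}=\frac{\pi^2}{48w^2}.$$

This proves Equation 7. Averaging over the outputs proves the second claim. □

### 3.5 Sharpness of the Constant

Let $e=\xi-p$ be the noise in the sorted inputs. Define its energy by

$$N=\max_{\omega\in\mathbb R^n}\Big\{\langle\omega,e\rangle-\frac{|\omega|^2}{8}-\frac w2\|\omega\|\Big\}.$$

From now on $\omega$ denotes the maximizer. Optimality along the ray through $\omega$ gives $|\omega|^2=8N$. The following estimate is proved in Appendix A.1.

**Lemma 4.** *There is an absolute constant $C$ such that, for $w\ge1$ and all fixed $p\in[0,1]^n$,*

$$n\beta-C\Big(1+\frac n{w^3}+\frac1{w^2}\sum_i\phi(p_i)\Big)\le\mathbb EN\le n\beta,\qquad\operatorname{Var}N\le8n\beta.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for $w\ge1$ and every channel in $\mathcal C(V)$,*

$$\mathbb E\,\widehat I_\epsilon\ge I+\beta-\frac{\epsilon V}{2}-C\Big(\frac1n+\frac1{w^3}+\frac I{w^2}\Big).$$

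*In particular, if $X$ and $Y$ are independent and $n^{-1}\ll\epsilon\ll n^{-1/2}$, then $\mathbb E\,\widehat I_\epsilon/\beta\to1$.*

*Proof of Theorem 2.* Let $\theta_i^*=\theta^*(Y_{(i)})$ and $S=\frac1n\sum_j\ell(\theta^*(Y_j),X_j)$, so that $\mathbb ES=I$. Since $A'(\theta_i^*)=p_i$ and $A''\le1/4$,

$$\ell(\theta_i^*+\omega_i,\xi_i)\ge\ell(\theta_i^*,\xi_i)+\omega_ie_i-\omega_i^2/8.$$

Also, $\|\theta^*+\omega\|\le V+\|\omega\|$. The objective in Equation 3, evaluated at $\theta^*+\omega$ and divided by $n$, is therefore at least

$$Z\triangleq S+\frac Nn-\frac{\epsilon V}{2}. \tag{8}$$

Take expectations and apply Lemma 4 conditionally on the outputs. Under independence, $I=0$ and we may take $V=0$. □

**Corollary 1.** *(a) The convergence $\mathbb E|\widehat I_\epsilon-I|\to0$ holds for every channel if and only if $\epsilon\to0$ and $n\epsilon\to\infty$.*

*(b) On $\mathcal C(V)$, we have $\mathbb E|\widehat I_\epsilon-S|\le\beta+\epsilon V$. If $n^{-3/4}\ll\epsilon\ll n^{-1/2}$, then for each channel in this class $\sqrt n(\widehat I_\epsilon-I)$ is asymptotically normal with mean zero and variance $\operatorname{Var}\ell(\theta^*(Y),X)$.*

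*Proof of Corollary 1.* Let $g$ be a decoder with finite variation $V_g$, and let $S_g$ be its empirical score. By Equation 3, $\widehat I_\epsilon-S_g+\epsilon V_g/2\ge0$. Theorem 1 bounds the mean of this quantity, and hence

$$\mathbb E|\widehat I_\epsilon-S_g|\le I-D(g)+\beta+\epsilon V_g.$$

Taking $g=\theta^*$ proves (b). For any channel, clipping $\theta^*$ and approximating it by step functions makes $I-D(g)$ arbitrarily small. This proves sufficiency in (a).

For necessity, suppose first that $w$ is bounded along a subsequence. The minimum is nonincreasing in $w$, so Theorem 2, applied at a large fixed width, keeps its mean away from zero under independence. Suppose instead that $\epsilon\ge c>0$ along a subsequence. Take an informative channel with $|\eta-1/2|\le c/2$. The constant vector $1/2$ lies in the tube with probability tending to one, and then $\widehat I_\epsilon=0$. □

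### 3.6 Balanced Samples and Collapsed Tubes

Now suppose that there are exactly $n/2$ observations from each class, with continuous distributions. Let $\widetilde I_\epsilon$ be the value, in nats, of the discrete program of VanderKraats and Banerjee (2011, Equations 13–15). Its tube boundaries at the order statistics are the empirical distribution functions plus and minus $\epsilon$.

**Corollary 2.** *For every such channel, every even $n$ and $0<\epsilon\le1$,*

$$\mathbb E\,\widetilde I_\epsilon\le I+\frac{\pi^2}{48n^2\epsilon^2}+\epsilon\log\frac2\epsilon+\frac{\log(2n)}{2n}.$$

*Proof of Corollary 2.* A vector $s\in T(\xi)\cap[0,1]^n$ with $z_0=z_n=0$ gives feasible class masses $2s_i/n$ and $2(1-s_i)/n$, with information $\frac1n\sum_i\phi(s_i)$. By the minimax argument of Lemma 1, $n\widetilde I_\epsilon$ is at most the supremum in Equation 3 with the two end terms of $\|\theta\|$ omitted.

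The sample is balanced, so if all $\theta_i$ have the same sign, shifting them toward zero does not decrease this objective. We may thus assume $\min\theta\le0\le\max\theta$. Let $\Theta=\log(2/\epsilon)$. If $\max\theta>\Theta$, clipping at $\Theta$ decreases $\sum_i\ell(\theta_i,\xi_i)$ by at most

$$ne^{-\Theta}(\max\theta-\Theta)=\frac w2(\max\theta-\Theta).$$

It decreases the penalty by at least as much. The same holds at $-\Theta$. For clipped vectors the two end terms cost at most $w\Theta$, so $\widetilde I_\epsilon\le\widehat I_\epsilon+\epsilon\Theta$.

Present the observations in random order, and write $\mathbf X,\mathbf Y$ for the whole sample. Given $\mathbf Y$, the inputs are independent Bernoulli variables conditioned on their sum. Such variables are negatively associated (Joag-Dev & Proschan, 1983). For negatively associated variables, the mean of a supermodular function is at most its mean under independent variables with the same marginals (Christofides & Vaggelatou, 2004).

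The function $J$ is supermodular by Equation 4. Equation 7 therefore gives

$$n(\mathbb E\,\widehat I_\epsilon-\beta)\le\sum_j\big(\log2-H(X_j\mid\mathbf Y)\big)\le n\log2-\log\binom n{n/2}+I(\mathbf X;\mathbf Y).$$

The channel is memoryless, so $I(\mathbf X;\mathbf Y)\le nI$. Finally, $\binom n{n/2}\ge2^n/\sqrt{2n}$. □

## 4 A Lower Confidence Bound and Its Evaluation

We return to i.i.d. observations. To control fluctuations, we add a small quadratic penalty to Equation 3:

$$\widehat I^{(t)}=\frac1n\sup_\theta\Big\{\sum_i\ell(\theta_i,\xi_i)-\frac w2\|\theta\|-\frac t2|\theta|^2\Big\}.$$

No new string is needed. The proof of Lemma 1 shows that the minimizer $\hat s$ defining $J(\xi)$ attains equality at almost every level. Hence $\widehat I^{(t)}=\frac1n\sum_i\phi_t(\hat s_i)$, where $\phi_t$ is the conjugate of $A(\theta)+t\theta^2/2$.

For an error probability $\delta\in(0,1)$, put $\nu=\sqrt{\log(1/\delta)/n}$ and define

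$$L=\inf\Big\{b\ge\beta:\ \widehat I^{(\nu/\sqrt b)}\le b+2\nu\sqrt b\Big\}-\beta. \tag{9}$$

### 4.1 Validity

We use an infimum-convolution inequality of the kind developed by Maurey (1991) and Samson (2003). Appendix A.2 contains a proof.

**Lemma 5.** *Let $F$ be convex and bounded on $[0,1]^n$, and put $F^\square(x)=\inf_{y\in[0,1]^n}\{F(y)+|x-y|^2/2\}$. For independent Bernoulli variables $\xi_i$, we have $\mathbb E\exp F^\square(\xi)\le\exp\mathbb EF(\xi)$.*

**Theorem 3.** *If $n\epsilon^2\log(1/\delta)\le\pi^2/48$, then $P(L\le I)\ge1-\delta$ for every channel.*

*Proof of Theorem 3.* Let $b=I+\beta$ and $t=\nu/\sqrt b$. The hypothesis says that $\nu^2\le\beta$, so $t\le1$. For all $\theta$ and $y$,

$$t\langle\theta,\xi\rangle-\frac{t^2}2|\theta|^2\le t\langle\theta,y\rangle+\frac12|\xi-y|^2.$$

By Equation 3, $nt\widehat I^{(t)}\le(tJ)^\square(\xi)$. Apply Lemma 5 and Equation 7 conditionally on the outputs. Since $0\le\phi\le1$ and $t\le 1$, we also have $e^{t\phi}\le1+(t+t^2)\phi$. Thus

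$$\mathbb E\,e^{nt\widehat I^{(t)}}\le e^{nt\beta}\big(\mathbb E\,e^{t\phi(\eta(Y))}\big)^n\le e^{nt(1+t)b}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\widehat I^{(t)}\le(1+t)b+\nu^2/t=b+2\nu\sqrt b.$$

On this event $b$ belongs to the set in Equation 9, so $L\le I$. □

For a balanced sample, draw $n-\lceil n^{2/3}\rceil$ fair bits and attach to each an unused observation of that class. Compute $L$ from these, and report zero if a class runs out. This preserves validity, and the probability of running out tends to zero.

### 4.2 The Shortfall

**Theorem 4.** *Fix $V>0$ and $\delta,\alpha\in(0,1)$, and take $\epsilon=n^{-3/4}$. There are constants $C$ and $n_0$, depending only on $V,\delta,\alpha$, such that for $n\ge n_0$ and every channel in $\mathcal C(V)$,*

$$P\Big(I-L\le C\big(\sqrt{I/n}+n^{-3/4}\big)\Big)\ge1-\alpha.$$

*Proof of Theorem 4.* Write $b_*=I+\beta$ and $r_n=\sqrt{I/n}+n^{-3/4}$. Here $w=n^{1/4}$ and $\beta\asymp n^{-1/2}$. Evaluating the objective at $\theta^*+\omega$, as in Equation 8, gives

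$$\widehat I^{(t)}\ge Z-tR\quad\text{for all }t>0,\qquad R=\frac1n\big(|\theta^*|^2+|\omega|^2\big).$$

By Equation 1 and Lemma 4, $\mathbb ER\le C_VI+8\beta$. Since $|\ell(\theta,x)|\le|\theta|$, the same two results give

$$\mathbb E(b_*-Z)_+\le\sqrt{\frac{C_VI}n}+\sqrt{\frac{8\beta}n}+\frac{\epsilon V}2+C\Big(\frac1n+\frac1{w^3}+\frac I{w^2}\Big).$$

The right side is at most a constant multiple of $r_n$. By Markov's inequality, there is a constant $\kappa=\kappa(V,\alpha)$ such that, with probability at least $1-\alpha$, both $R\le\kappa b_*$ and $b_*-Z\le\kappa r_n$.

On this event, let $b\le b_*$ belong to the set in Equation 9. Then

$$b_*-b\le\kappa r_n+2\nu\sqrt{b_*}+\frac{\kappa\nu b_*}{\sqrt b}\le\kappa r_n+(2+\kappa)\nu\sqrt{b_*}+\frac{\kappa\nu}{\sqrt\beta}(b_*-b).$$

For large $n$ we have $\kappa\nu/\sqrt\beta\le1/2$, so the last term can be absorbed on the left. Also, $\nu\sqrt{b_*}$ is at most a constant multiple of $r_n$. Every member $b$ of the set therefore satisfies $b\ge b_*-Cr_n$, which proves the claim. □

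On the channels of Proposition 1, the ratio $L/I$ tends to one in probability. Narrow tubes thus certify almost all of the information, even where a trained decoder must miss a fixed fraction of it.

### 4.3 Optimality

**Theorem 5.** *Fix $V>0$ and $\delta\le1/4$. There is $c=c(V)>0$ with the following property. Let $L'$ be any rule based on $n$ observations, possibly randomized, such that $P(L'\le I)\ge1-\delta$ throughout $\mathcal C(V)$. Then:*

*(a) some channel in $\mathcal C(V)$ has $cn^{-3/4}\le I\le n^{-3/4}$ and $P(L'\le0)\ge1/2$;*

*(b) every channel in $\mathcal C(V)$ has $P\big(I-L'\ge\min\{I,c\sqrt{I/n}\}\big)\ge1/2$.*

*Proof of Theorem 5.* For (a), use bump channels with $k=\lceil n^{1/4}\rceil$ and $M=k^2$. Equation 2 gives the bounds on $I$. Divide the cells into $k$ groups of $k$. Independently in each group, activate one uniformly chosen cell with a uniform sign.

Compare the resulting mixture of sample laws with the channel $\eta\equiv1/2$. One observation has likelihood ratio $1+(2X-1)(2\eta(Y)-1)$. For independent draws $\sigma,\sigma'$, and since $nh^2/M\le c_0^2$,

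$$1+\chi^2=\mathbb E\Big(1+\frac{h^2}M\langle\sigma,\sigma'\rangle\Big)^n\le\Big(1+\frac{\cosh(c_0^2)-1}k\Big)^k<1.01.$$

The total variation distance is therefore below $1/20$. When $\eta\equiv1/2$, validity gives $P(L'\le0)\ge3/4$. This probability exceeds $1/2$ under the mixture, and hence under one of its members.

For (b), assume $I>0$, the other case being immediate. Keep the law of $Y$ and replace $\eta-1/2$ by $(1-\tau)(\eta-1/2)$, where $\tau=\min\{1,c/\sqrt{nI}\}$. The input remains fair. The induced map on log-odds is 1-Lipschitz and fixes zero, so the new channel lies in $\mathcal C(V)$. By convexity, its information is at most $(1-\tau)I$.

By Equation 1, the relative entropy of the new sample law with respect to the old is at most $nC_V\tau^2I\le C_Vc^2$. Choose $c$ so that this is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$. Validity on the new channel gives $P(L'\le(1-\tau)I)\ge1/2$ on the old one. □

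Neither term in Theorem 4 can therefore be improved, even by a rule that knows $V$ and is required to be valid only on $\mathcal C(V)$.

### 4.4 Model Distributions

The Gaussian and gamma examples of VanderKraats and Banerjee (2011) have unbounded log-odds. They are covered by a variant of the same proof. Suppose that $I>0$, that $\mathbb E\theta^*(Y)^2<\infty$, and that $\theta^*$ has finitely many monotone pieces.

In the proof of Theorem 4, replace $\theta^*+\omega$ by the decoder $g$ obtained by clipping $\theta^*$ to $[-\log n,\log n]$. Its variation is of order at most $\log n$, and $I-D(g)\le\log(1+1/n)$. With $Z=S_g-\epsilon V_g/2$, the quantities $\sqrt n(b_*-Z)$ and $R/b_*$ are bounded in probability. The last step of that proof then shows that $\sqrt n\,(I-L)_+$ is bounded in probability.

At their sample size of 200,000, the DKW radius is about $5.1\times10^{-3}$. The radius $n^{-3/4}$ is about 49 times smaller, and its correction is $\beta\approx4.6\times10^{-4}$ nats.

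## 5 Discussion

A tube need not contain the true distributions to control the information. Its minimum is consistent for every channel exactly when $n^{-1}\ll\epsilon\ll1$, and its upward bias has a universal bound with a sharp constant. Subtracting that bound at $\epsilon=n^{-3/4}$ leads to the optimal order of shortfall on each class $\mathcal C(V)$.

Equation 7 does not use fairness of the input. For any binary input, $\log2-\widehat I_\epsilon$ has mean at least $H(X\mid Y)-\beta$. For a larger finite alphabet, one can apply the estimator with the same $w$ at each node of a binary code tree, weighted by the fraction of observations reaching that node. By the chain rule, the total has mean at least $H(X\mid Y)$ minus $\beta$ times the mean code length. Vector outputs can be handled by any fixed map to $\mathbb R$. The data processing inequality then preserves Theorems 1 and 3, although the shortfall depends on the map.

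The optimality proved here concerns the order in $n$ and $I$ for fixed $V$ and fixed error probabilities. We have not determined the best dependence on a growing $V$. The deviation terms in Equation 9 are conservative on strong channels, and we report no simulations, so we do not claim an improvement at every sample size. A finite-sample bound that uses the variance in Corollary 1(b) would be a natural next step.

## A Auxiliary Estimates

### A.1 The energy of the noise

*Proof of Lemma 4.* Lemma 1 with $\psi(s)=2s^2$ gives

$$N=\frac12\int_0^\infty\big[O(e-\gamma/8)+O(-e-\gamma/8)\big]\,d\gamma.$$

The two signs are treated alike. Fix $\gamma>0$, and let $a_i=e_i-\gamma/8$ and $U=\mathbb E\,O(a)$. By Hoeffding's lemma, $M_i\triangleq\mathbb Ee^{\gamma a_i}\le1$. The buffer of Section 3.2 satisfies

$$\sum_i\mathbb E\Delta_i=1-\mathbb Ee^{\gamma Q_n}-\sum_i(1-M_i)\,\mathbb Ee^{\gamma Q_{i-1}},\qquad\sum_i\mathbb Ed_i=U+\frac{n\gamma}8+\mathbb EQ_n. \tag{10}$$

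Combining this with Equation 6 and $1+\gamma Q_n\le e^{\gamma Q_n}$ gives $(e^{\gamma w}-1)U\le n\gamma/8$. Integration yields $\mathbb EN\le n\beta$.

For the lower bound, take $\gamma\le1$. Then $u_i\le1$ and $d_i\le2$, so the identity in Equation 6 gives

$$\Delta_i\le\gamma e^{-2\gamma}\big(e^{\gamma(w+3)}u_i-d_i\big).$$

Together with Equation 10, this implies

$$(e^{\gamma(w+3)}-1)U\ge\frac{n\gamma}8-\int_0^w(e^{\gamma(y+2)}-1)P(Q_n>y)\,dy-\frac{e^{2\gamma}}\gamma\sum_i(1-M_i)\,\mathbb Ee^{\gamma Q_{i-1}}.$$

The content $Q_i$ is at most the largest of the sums $a_j+\dots+a_i$, including the empty sum. The exponential supermartingale, run backward from $i$, gives $P(Q_i>y)\le e^{-\gamma y}$. Hence $\mathbb Ee^{\gamma Q_i}\le1+\gamma w$, and the integral above is at most $w(e^{2\gamma}-1+\gamma w)\le8\gamma w^2$.

The third derivative of a Bernoulli log moment generating function is bounded by $1/4$ in absolute value. Therefore

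$$1-M_i\le-\log M_i\le\frac{(2p_i-1)^2\gamma^2}8+\frac{\gamma^3}{24}\le\frac{\phi(p_i)\gamma^2}4+\frac{\gamma^3}{24}.$$

It follows that, for an absolute constant $C$,

$$U\ge\frac{n\gamma/8}{e^{\gamma(w+3)}-1}-C\,\frac{\gamma w^2+(1+\gamma w)\big(\gamma\sum_i\phi(p_i)+n\gamma^2\big)}{e^{\gamma w}-1}.$$

Integrate over $0<\gamma\le1$. The first term gives at least $n\beta-Cn/w^3$. The second subtracts at most $C\big(1+w^{-2}\sum_i\phi(p_i)+nw^{-3}\big)$, after enlarging $C$. This proves the lower bound.

Finally, resampling $\xi_i$ decreases $N$ by at most $|\omega_i|$. The Efron-Stein inequality gives $\operatorname{Var}N\le\mathbb E|\omega|^2=8\,\mathbb EN\le8n\beta$. □

### A.2 The concentration inequality

*Proof of Lemma 5.* Let $n=1$. Replacing $F$ by its linear interpolant can only increase $F^\square$, and it leaves $\mathbb EF(\xi)$ unchanged. After a reflection and the addition of a constant, we may assume $F(y)=cy$ with $c\ge0$.

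Then $F^\square(0)=0$. The value $F^\square(1)$ is $c-c^2/2$ for $c\le1$ and $1/2$ otherwise, so it is at most $\log(1+c)$. Thus $\mathbb Ee^{F^\square(\xi)}\le1+pc\le e^{pc}$.

For general $n$, write $\xi=(\xi',\xi_n)$ and define the convex function $G(y)=\mathbb EF(\xi',y)$. For each fixed $y\in[0,1]$, induction gives

$$\mathbb E\big[e^{F^\square(\xi)}\mid\xi_n\big]\le\exp\big(G(y)+(\xi_n-y)^2/2\big).$$

Minimize over $y$ and apply the case $n=1$ to $G$. □
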